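# Learning short rules with tuned splitting criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balcan and Sharma placed the classical splitting criteria for decision trees inside one family, the $(\alpha,\beta)$-Tsallis entropies, and bounded the number of datasets needed to find its best member. We ask which member is best, and how good it is, when the labels follow a conjunction of $k$ literals with noise at most $\eta$ and the features are arbitrarily distributed. For a general concave criterion, we bound from above and below the tree size that top-down learning needs to reach error $\theta$. Gini impurity, entropy and every other fixed strictly concave criterion need size $2^{\Theta(k)}$, even without noise. In the Tsallis family the size drops to a polynomial at a sharp threshold, where $(\alpha-1)\beta$ is an explicit multiple of $\ln k$. The best member needs size $k^{E+o(1)}$, with $E=\ln(1-\theta)/\ln\frac{1-\theta}{1-\eta}$. When the noise level is unknown, no concave criterion improves on the family's exponent by more than one. The gain is also statistical: on noise-free conjunctions over $2k$ features, tuning lowers the number of training examples needed from $2^{\Omega(k/\log k)}$ to $O(k\log k)$.

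## 1 Introduction

A main reason to use a decision tree is the hope that a simple pattern in the data will produce a simple model. The simplest such pattern is a single rule: an example is positive when it passes $k$ tests. Intervals, boxes and eligibility checklists have this form, and a tree with $k$ internal nodes represents each of them. Whether the usual top-down learner [BFOS84, Qui86] finds a small tree depends on the criterion it uses to rank splits.

Balcan and Sharma [BS24] proposed to learn this criterion from data. Their $(\alpha,\beta)$-Tsallis family contains Gini impurity, entropy and the criterion of Kearns and Mansour [KM96], and they show that polynomially many datasets suffice to compete with its best member. That guarantee does not say what the best member achieves. Their experiments suggest that the additional members matter, since winning settings such as $(2.15,6)$ and $(2.45,6)$ are far from all three classical criteria. Is there a natural domain on which tuning provably helps, and can one say where the best parameters lie?

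We answer both questions for noisy conjunctions. Each test of the rule may remove only a $1/k$ fraction of the negative examples, and two kinds of irrelevant feature compete with it. A criterion that rewards small improvements in purity prefers weak, balanced splits, which make the tree branch exponentially. A criterion that rewards only extreme purity prefers to cut off tiny noise-free groups, one at a time. The best parameters balance these two failures.

### 1.1 Our contributions

We study the unmodified top-down algorithm with binary labels. The noise bound $\eta$ and the target error $\theta>\eta$ are fixed, and $k$ grows.

- We bound the worst-case tree size for a general concave criterion $g$ (Theorem 3.1). With $\phi=g(1/2)-g$, the bounds take the form
$$k\,\frac{\phi(0)}{\phi(\eta)}\qquad\text{and}\qquad \exp\Theta\!\Big(k\,\frac{\phi(\theta)}{\phi(\eta)}\Big).$$
Up to constants and a small shift in $\theta$, each is a lower bound, and their product is an upper bound when $\phi(\theta)/\phi(\eta)$ is small. Every fixed strictly concave criterion needs size $2^{\Theta(k)}$.
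- We locate the threshold in the $(\alpha,\beta)$-Tsallis family at which the size becomes polynomial, and determine the exponent on both sides of it (Theorem 4.1). Without noise, the size above the threshold is $O(k)$.
- We find the optimal exponent $E$ of the family. It cannot be improved even by tuning on each dataset separately (Theorem 4.3).
- A criterion outside the family achieves size $O(k)$ if the noise level is known. If it is unknown, the family is within a factor $k^{1+o(1)}$ of the best concave criterion (Theorem 4.4).
- We prove an exponential separation between the classical and tuned criteria in the number of training examples. It holds under any stopping or pruning rule (Theorems 5.1 and 5.2).

### 1.2 Related work

*Guarantees for top-down learning.* Kearns and Mansour [KM96] prove that their criterion reaches error $\epsilon$ with size $(1/\epsilon)^{O(1/\gamma^2)}$ if every node has a split of advantage $\gamma$. Noise-free conjunctions have $\gamma=\Omega(1/k)$, which gives size $2^{O(k^2)}$ at constant error. We use their idea of charging splits to the decrease in impurity. Greedy trees for conjunctions are optimal under the uniform distribution [FP04] and under product distributions [BDM19]. We show that this fails exponentially for dependent features. To our knowledge, ours is the first polynomial size guarantee for an impurity-based top-down learner on conjunctions under arbitrary distributions.

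*Lower bounds.* Earlier lower bounds for greedy trees use more complex targets than a single conjunction [BLT20, BLQT21]. Weakly informative features have been used to distract the learner from a parity [BLP+23, BMRS25]. Our distractors are of that kind, but they must outscore relevant features of positive gain, under an arbitrary concave criterion.

*Covering and purity-seeking criteria.* Conjunctions can be learned by greedy set cover [Hau88], and halfspaces with bounded noise can be learned to error $\eta+\epsilon$ [DGT19]. Our subject is what the standard tree learner does on these targets. Hatano and Warmuth [HW03] compare covering with AdaBoost on disjunctions. Criteria that seek one very pure child, or that emphasize a chosen range of probabilities, were proposed in [BL01, BSS05]. Wilton and Ye [WY24] design impurities that can be tuned to the noise level. Tsallis criteria are studied empirically in [WSX16, LJZ26].

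*Data-driven algorithm design.* This framework [GR16] asks how many instances are needed to select a parameter [BS24, NN26], and more recently how much computation [Sha26]. Our results supply the complementary term, the performance of the parameter being sought.

## 2 Preliminaries and definitions

An *instance* consists of a finitely supported distribution $D$ on $\mathcal X\times\{0,1\}$ (a weighted dataset) and a finite class $\mathcal F$ of Boolean node functions. A *literal* is a node function or its negation. A *cell* $v$ is a set of positive weight defined by a conjunction of literals. We write $w(v)$ for its weight, $p(v)$ for its *fraction* of positive labels, and $\mathrm{err}(v)=\min\{p(v),1-p(v)\}$.

A *split* uses some $f\in\mathcal F$ to divide a cell into two parts of positive weight. The *size* of a tree is its number of internal nodes. With majority labels at the leaves, its error is $L(T,D)=\sum_l w(l)\,\mathrm{err}(l)$. Splitting never increases the error.

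A criterion $g:[0,1]\to\mathbb R$ is *permissible* if it is continuous, concave and symmetric about $1/2$, with $g(0)=0<g(1/2)$. We put
$$\phi(p)=g(1/2)-g(p).$$
This function is convex, symmetric, nonnegative and nonincreasing on $[0,1/2]$.

Suppose a split divides a cell of fraction $p$ into parts with relative weights $a,1-a$ and fractions $p_0,p_1$. Its *gain* is $\Gamma=a\phi(p_0)+(1-a)\phi(p_1)-\phi(p)$. Subtracting an affine function from $\phi$ does not change $\Gamma$. Hence, for any supporting line $\Lambda_p$ of $\phi$ at $p$,
$$\Gamma\ \ge\ a\,\big(\phi(p_0)-\Lambda_p(p_0)\big).\tag{1}$$
Splitting a leaf $l$ lowers $G(T)=\sum_l w(l)g(p(l))$ by $w(l)\Gamma$.

> **Algorithm 1** (top-down learner with criterion $g$ and budget $t$ [KM96, BS24]).
> Start from a single leaf. While the size is less than $t$ and some leaf can be split, perform the split that lowers $G(T)$ the most.

A tree is *greedy* if each internal node uses a split of maximum gain at that node. Algorithm 1 produces greedy trees. So does any other order of growth, and so does any pruning that replaces subtrees by leaves. All our lower bounds are proved for greedy trees.

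### 2.1 Noisy conjunctions

Throughout, $k\ge3$ and $0\le\eta<\theta<1/2$. Asymptotic notation refers to $k\to\infty$, and constants may depend on the quantities held fixed.

**Definition 1.** An instance is a *$(k,\eta)$-instance* if some conjunction $h$ of at most $k$ literals satisfies $\Pr[y\ne h(x)\mid x]\le\eta$ for all $x$. Let $S_g(k,\eta,\theta)$ be the least budget with which Algorithm 1 has error at most $\theta$ on every $(k,\eta)$-instance, however ties are broken.

The use of real weights is only a convenience. A tree that is greedy after a sufficiently small perturbation of the weights is also greedy before it. Our lower bounds therefore persist for rational weights, that is, for unweighted datasets with repeated examples.

Our upper bounds use only the following property.

**Definition 2.** Let $\eta<\zeta<1/2$. A cell $v$ satisfies the *$(\kappa,\eta,\zeta)$-rule condition* if either $\mathrm{err}(v)\le\zeta$, or some split of $v$ has a part $u$ with $w(u)\ge w(v)/\kappa$ and $\mathrm{err}(u)\le\eta$.

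**Lemma 2.1.** *In a $(k,\eta)$-instance, every cell satisfies the rule condition for any $\kappa\ge k/(\zeta-\eta)$.*

*Proof.* Suppose $\mathrm{err}(v)>\zeta$. At most an $\eta$ share of $v$ has $y\ne h$, so more than a $\zeta-\eta$ share has $h=0$. Some literal of $h$ is therefore false on a set $u\subseteq v$ of relative weight at least $(\zeta-\eta)/k$. Since $h=0$ on $u$, we have $p(u)\le\eta$. In particular $u\neq v$. ∎

## 3 Tree size for a general splitting criterion

We now show that the worst-case size is governed by the values of $\phi$ at $0$, at $\eta$, and near $\theta$.

**Theorem 3.1.** *Let $g$ be permissible and $0<\delta\le\min\{\frac{\theta-\eta}{2},\frac12-\theta\}$. Write $S=S_g(k,\eta,\theta)$. If $\phi(\eta)=0$, then $S=\infty$. Otherwise put $R(p)=k\phi(p)/\phi(\eta)$. Then:*

*(a) $S\ge\frac{\delta}{2}\,2^{\delta^3R(\theta+\delta)/384}$, already for instances with $|\mathcal F|\le 2k$.*

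*(b) $S\ge\frac{1-2\theta}{12}\,R(0)$.*

*(c) If $\phi(\theta-2\delta)\le\delta\phi(\eta)$, then $S\le R(0)\,(2/\delta)^{3+2R(\theta-2\delta)/\delta^2}$.*

### 3.1 The upper bound

A tree becomes exponentially large through splits that leave both children inaccurate. We count those splits with a second potential, which keeps only the curvature of $\phi$ in the inaccurate range.

**Proposition 3.2.** *Let $\eta<\zeta<1/2$ and $0<\delta\le1/2$. Let $\Lambda(p)=\phi(\zeta)+\phi'_+(\zeta)(p-\zeta)$, where $\phi'_+$ is the right derivative. Put $A=\phi(\eta)-\Lambda(\eta)$ and $M=\Lambda(0)$. Assume $A>0$, and set*
$$\omega=(\delta/2)^{2+2\kappa M/A},\qquad t^*=\frac{\kappa\,\phi(0)}{A\,\omega}.$$
*Suppose the $(\kappa,\eta,\zeta)$-rule condition holds at every cell of weight at least $\omega$ defined by at most $t^*$ literals. Then Algorithm 1 reaches error at most $\zeta+\delta$ within $t^*$ splits.*

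*Proof.* Consider the tree after at most $t^*$ splits. Call a node *open* if it and all its ancestors have error greater than $\zeta$, and *heavy* if its weight is at least $\omega$.

*Every heavy open node has a split of gain at least $A/\kappa$.* Let $p\in(\zeta,1-\zeta)$ be its fraction. By symmetry, assume that the part given by the rule condition has fraction $p_0\le\eta$. The line $\Lambda_p$ has slope at least that of $\Lambda$, and $\Lambda_p(\zeta)\le\Lambda(\zeta)$. So $\Lambda_p\le\Lambda$ on $[0,\zeta]$. Also $\phi-\Lambda$ is nonincreasing on $[0,\zeta]$. By (1), the gain is at least $(\phi-\Lambda)(p_0)/\kappa\ge A/\kappa$.

*Most paths branch few times.* Call a heavy open internal node a *fork* if both of its children are open. Let $\psi$ equal $\phi$ on $[\zeta,1-\zeta]$, equal $\Lambda(p)$ for $p\le\zeta$, and equal $\Lambda(1-p)$ for $p\ge1-\zeta$. Then $\psi$ is convex and $0\le\psi\le M$.

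Every split has nonnegative $\psi$-gain. At a fork the $\psi$-gain equals the $\phi$-gain, which is at least $A/\kappa$ because the tree is greedy. The weighted $\psi$-gains in the subtree of any node $v$ telescope to at most $w(v)M$. So a random example of $v$ passes at most $\mu=\kappa M/A$ forks in that subtree, in expectation.

Let $m=\lfloor2\mu\rfloor+1$ and $j=\lceil\log_2(1/\delta)\rceil$. By Markov's inequality, starting from any node, the probability of passing $m$ forks is at most $1/2$. Restarting at the child reached after each $m$th fork shows that an example passes $jm$ forks with probability at most $2^{-j}\le\delta$.

*If no open leaf is heavy, the error is at most $\zeta+\delta$.* Call a node *terminal* if it is not both heavy and open, but all its proper ancestors are. If no open leaf is heavy, the terminal nodes partition the data. Those that are not open have error at most $\zeta$.

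Paths to open terminal nodes separate only at forks. Hence at most $2^{jm}\le(2/\delta)^{2\mu+1}$ of these nodes lie below fewer than $jm$ forks. Each has weight less than $\omega$, so together they weigh at most $\delta/2$. The other open terminal nodes weigh at most $\delta$ in total. The error is therefore at most $\zeta+\frac12\cdot\frac{3\delta}{2}\le\zeta+\delta$.

Thus, as long as the error exceeds $\zeta+\delta$, there is a heavy open leaf, and the next split lowers $G$ by at least $\omega A/\kappa$. Since $0\le G\le\phi(0)$, this can happen at most $t^*$ times. ∎

*Proof of Theorem 3.1(c).* Take $\zeta=\theta-\delta$ and $\kappa=k/\delta$, as Lemma 2.1 allows. Since $\Lambda$ is affine and $\Lambda(\zeta)\ge0$,
$$\phi(\theta-2\delta)\ \ge\ \Lambda(\zeta-\delta)\ \ge\ \tfrac{\delta}{\zeta}M\ \ge\ 2\delta M.$$
So $M\le\phi(\eta)/2$ and $A\ge\phi(\eta)-M\ge\phi(\eta)/2$. It follows that $\kappa M/A\le R(\theta-2\delta)/\delta^2$ and $\kappa\phi(0)/A\le2R(0)/\delta$. Now apply Proposition 3.2. ∎

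### 3.2 The lower bounds

Our hard instances have Boolean features $x_1,\dots,x_k$, target $h=x_1\wedge\dots\wedge x_k$, and some auxiliary features. They contain two kinds of example.

- An *ordinary example with posterior $q\in[\eta,1-\eta]$* has $h=1$ with probability $(q-\eta)/(1-2\eta)$. If $h=0$, exactly one uniformly random $x_i$ is zero. The label is $h$, flipped independently with probability $\eta$, so it is positive with probability $q$. The value $q$ may depend on the auxiliary features.
- A *pure group* is a set of examples with $x=\mathbf 1$ and $y=1$. Each group has its own indicator among the auxiliary features.

Any mixture of these is a $(k,\eta)$-instance. Put $\tau=3\phi(\eta)/k$.

**Lemma 3.3.**

*(i) Suppose a cell of fraction $p<1-\eta$ is split into a part of relative weight $a$ and fraction $\eta$, and a part of fraction $p_1\in[p,1-\eta]$. Then $\Gamma\le a\phi(\eta)\frac{1-2\eta}{1-\eta-p}$.*

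*(ii) In the instances above, let $v$ be a cell defined by auxiliary features, with $0\le p(v)-\eta\le\frac23(1-2\eta)$. Then every split of $v$ by an $x_i$ has gain at most $\tau$.*

*(iii) If a cell has fraction $p\le1/2$, a split with an all-positive part of relative weight $a$ has gain at least $a\phi(0)$.*

*Proof.* (i) Write $p_1=(1-b)p+b(1-\eta)$. Then $(1-a)b=a\frac{p-\eta}{1-\eta-p}$, and convexity gives $\phi(p_1)\le\phi(p)+b\phi(\eta)$. Substitute these into the definition of $\Gamma$.

(ii) The part $\{x_i=0\}$ has fraction $\eta$ and relative weight $a\le1/k\le1/3$. The other part has $p_1-\eta=(p-\eta)/(1-a)\le1-2\eta$. Apply (i).

(iii) Choose $\Lambda_p$ with nonpositive slope. Then $\Lambda_p(1)\le\Lambda_p(1/2)\le0$. Apply (1). ∎

*Proof of Theorem 3.1(b).* Let $b=(1-2\theta)/4$. Give weight $1-b$ to ordinary examples with posterior $\theta+b$, and weight $b/m$ to each of $m$ pure groups. A cell consisting of the ordinary examples and some of the groups has fraction in $[\theta+b,1/2]$. By Lemma 3.3, cutting off a group from such a cell beats every $x_i$ as long as $b\phi(0)/m>\tau$.

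In that case a greedy tree of size at most $m$ only cuts off groups. Its error is at least $(1-b)(\theta+b)>\theta$. So $S>m$ for every positive integer $m<bR(0)/3$. Also $S\ge1$, since the root has error greater than $\theta$. This proves (b). If $\phi(\eta)=0$, the argument applies to every $m$, and $S=\infty$. ∎

For part (a) we need weak features that beat every $x_i$ for many rounds while revealing little about the label. Since $\phi$ need not be smooth, we adapt their strength to the current cell.

*Proof of Theorem 3.1(a).* Let $V=\phi(\theta+\delta)$ and
$$d=\Big\lfloor \frac{V\delta^3}{128\tau}\Big\rfloor=\Big\lfloor\frac{\delta^3R(\theta+\delta)}{384}\Big\rfloor\le k.$$
It suffices to show that $S>\delta2^d$. Since $S\ge1$, we may assume $d\ge1$.

*Step 1: a point of large curvature.* We use the standard device of touching a graph from below with a parabola. The function $\phi(p)-V(p-\frac12)^2$ is symmetric, vanishes at $1/2$, and is positive on $[0,\theta+\delta]$. So it has a global minimizer $p^*\in(\theta+\delta,1/2]$. Subtracting a suitable affine function from $\phi$ therefore gives a convex $\chi$ with
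$$\chi(p^*)=0,\qquad \chi(p)\ge V(p-p^*)^2\quad\text{for all }p.$$

Call $p$ *central* if $|p-p^*|\le\delta/4$. Let $J(p,\Delta)=\frac12\chi(p+\Delta)+\frac12\chi(p-\Delta)-\chi(p)$ be the gain of an even split into fractions $p\pm\Delta$. It is continuous, convex and nondecreasing in $\Delta\ge0$, and it vanishes at $\Delta=0$.

If $p\ge p^*$ is central, convexity gives $\chi(p)\le\frac14\chi(p+\frac{3\delta}4)$. Hence
$$J\big(p,\tfrac{3\delta}{4}\big)\ \ge\ \tfrac14\chi\big(p+\tfrac{3\delta}{4}\big)\ \ge\ \tfrac{9}{64}V\delta^2\ \ge\ 2\tau.$$
The case $p\le p^*$ is symmetric.

*Step 2: the distribution.* Let $z$ be uniform on $\{\pm1\}^d$, and put $\tau_i=(2-i/d)\tau$. We assign a number $p_v$ to each prefix $v$ of $z$, starting with $p^*$ at the empty prefix. Let $v$ have length $i<d$. If $p_v$ is central, choose $\Delta_v\le3\delta/4$ with $J(p_v,\Delta_v)=\tau_i$. Otherwise put $\Delta_v=0$. The two extensions of $v$ receive the values $p_v+z_{i+1}\Delta_v$.

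All these values lie in $[p^*-\delta,p^*+\delta]\subseteq[\eta,1-\eta]$. Given $z$, draw an ordinary example with posterior $p_z$. The set of examples with prefix $v$ then has fraction $p_v$. Each step raises the expectation of $\chi$ by at most $2\tau$, so
$$\Pr[p_z\text{ is not central}]\le\frac{2\tau d}{V\delta^2/16}\le\frac\delta4.\tag{2}$$

*Step 3: the features.* We must make sure that the learner reads the coordinates of $z$ in order. Convexity gives
$$J(p+\Delta,2\Delta)-J(p,\Delta)=\tfrac12\chi(p+3\Delta)+\chi(p)-\tfrac32\chi(p+\Delta)\ge0,$$
and likewise $J(p-\Delta,2\Delta)\ge J(p,\Delta)$, whenever these are defined. Let $u$ be a child of a central prefix $v$ of length $i<d-1$. If $\Delta_u\ge2\Delta_v$, these inequalities would give $\tau_{i+1}\ge\tau_i$, which is false. By induction,
$$w(u)\Delta_u<w(v)\Delta_v\tag{3}$$
for every proper extension $u$, of length less than $d$, of a central prefix $v$.

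For each $j\le d$, choose signs $c_u$ for the prefixes $u$ of length $j-1$ so that, for every shorter prefix $v$,
$$\Big|\sum_{u\text{ extending }v}c_u\,w(u)\Delta_u\Big|\le\max_{u\text{ extending }v}w(u)\Delta_u.\tag{4}$$
This can be done from the bottom up. At each $v$, if the sums of its two children have the same sign, reverse all the signs below one child. The auxiliary features are $f_j=c_{(z_1,\dots,z_{j-1})}z_j$ for $j=1,\dots,d$.

Consider a central prefix $v$ of length $i<d$. The features $f_1,\dots,f_i$ are constant on it. The feature $f_{i+1}$ splits it into its two extensions with gain $\tau_i>\tau$. For $j>i+1$, the feature $f_j$ splits it evenly into fractions $p_v\pm\sum_u c_uw(u)\Delta_u/w(v)$. By (3) and (4) this shift is smaller than $\Delta_v$, so the gain is less than $\tau_i$. Finally, $p_v-\eta\le\frac12+\frac\delta4-\eta\le\frac58(1-2\eta)$, so every $x_i$ has gain at most $\tau$ by Lemma 3.3(ii). A greedy tree can therefore split $v$ only by $f_{i+1}$.

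*Step 4: the error.* Take a greedy tree of size at most $\delta2^d$. If $p_z$ is central, then so are all prefixes of $z$. Such an example ends in a leaf that is a central prefix, unless the full prefix $z$ is an internal node. Those internal nodes have total weight at most $\delta$.

By (2), leaves that are central prefixes have total weight at least $1-5\delta/4$. Each has error at least $\theta+3\delta/4$. The error of the tree is thus at least $\theta+\frac{3\delta}4-\frac{5\delta}8>\theta$. ∎

**Corollary 3.4.**

*(i) Every fixed strictly concave permissible criterion has $S_g(k,\eta,\theta)=2^{\Theta(k)}$. This includes Gini impurity, entropy and the criterion of [KM96], and it includes $\eta=0$.*

*(ii) The clipped error $g(p)=\min\{p,1-p,\frac{\eta+\theta}2\}$ has $S_g(k,\eta,\theta)\le32k/(\theta-\eta)^4$.*

*Proof.* For both upper bounds, apply Lemma 2.1 and Proposition 3.2 with $\zeta=\frac{\eta+\theta}2$ and $\delta=\frac{\theta-\eta}2$. In (i), strict concavity gives $A>0$. In (ii), $M=0$ and $A=\delta$. The lower bound in (i) is Theorem 3.1(a), since $\phi>0$ on $[0,1/2)$. ∎

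## 4 Tuning the $(\alpha,\beta)$-Tsallis entropy

For binary labels, the family of [BS24] is
$$g_{\alpha,\beta}(p)=\frac{1-(p^\alpha+(1-p)^\alpha)^\beta}{\alpha-1},\qquad \alpha>0,\ \beta\in\mathbb Z^+,$$
with a multiple of the Shannon entropy as the limit at $\alpha=1$. It is permissible when $\alpha\notin(1/\beta,1)$ [BS24, Proposition 3.2]. By a *member* of the family we mean a criterion in this range.

For $\alpha>1$, let $H_\alpha(p)=\frac{1}{1-\alpha}\ln(p^\alpha+(1-p)^\alpha)$ be the Rényi entropy. It extends continuously to $\alpha\in[1,\infty]$, and each $H_\alpha$ is strictly increasing on $[0,1/2]$. On this interval $H_\infty(p)=-\ln(1-p)$. Put $\lambda=(\alpha-1)\beta$. Up to a positive factor, which does not affect the algorithm,
$$\phi(p)=e^{-\lambda H_\alpha(p)}-2^{-\lambda}.\tag{5}$$

### 4.1 A sharp threshold

**Theorem 4.1.** *Let $\alpha>1$ and $\beta$ depend on $k$, with $\alpha\to\bar\alpha\in[1,\infty]$. Write $H=H_{\bar\alpha}$, and suppose that for some constant $\rho>0$,*
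$$(\alpha-1)\beta=(\rho+o(1))\,\frac{\ln k}{H(\theta)-H(\eta)}.$$
*Then*
$$S_{g_{\alpha,\beta}}(k,\eta,\theta)=\begin{cases}\exp\big(k^{1-\rho+o(1)}\big)&\text{if }\rho<1,\\[4pt] k^{\,1+\rho\frac{H(\eta)}{H(\theta)-H(\eta)}+o(1)}&\text{if }\rho>1.\end{cases}$$
*If $\rho>1$ and $\eta=0$, the size is $\Theta(k)$.*

*Proof.* Since $\lambda\to\infty$, the second term of (5) is negligible at each fixed $p<1/2$. Hence
$$R(p)=k^{\nu(p)+o(1)},\qquad \nu(p)=1-\rho\,\frac{H(p)-H(\eta)}{H(\theta)-H(\eta)}.$$
The function $\nu$ is continuous, and $\nu(\theta)=1-\rho$. For a small fixed $\delta$, the hypothesis of Theorem 3.1(c) holds once $k$ is large.

If $\rho<1$, parts (a) and (c) of Theorem 3.1 place $\ln S$ between $k^{\nu(\theta+\delta)-o(1)}$ and $k^{\nu(\theta-2\delta)+o(1)}$. Let $\delta\to0$.

If $\rho>1$, choose $\delta$ with $\nu(\theta-2\delta)<0$. Parts (b) and (c) give $S=\Theta(R(0))$. When $\eta=0$ we have $R(0)=k$. ∎

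In the presence of noise, the best parameters thus lie just above the threshold.

**Example 1.** Let $\eta=0.1$ and $\theta=0.2$. Gini impurity, which is $(\alpha,\beta)=(2,1)$, needs size $2^{\Theta(k)}$. Raising $\beta$ to about $5.35\ln k$ lowers the size to about $k^{2.06}$. Taking $\beta=1$ and $\alpha\approx8.5\ln k$ lowers it to about $k^{1.90}$.

### 4.2 The best member of the family

Define
$$E=\frac{H_\infty(\theta)}{H_\infty(\theta)-H_\infty(\eta)}.$$
Theorem 4.1 approaches this exponent with $\beta=1$ and $\rho\downarrow1$. A tuner might hope to do better by adapting the parameters to the dataset. We rule this out using the following estimates, which are proved in Appendix A.

**Lemma 4.2.** *Let $0<\eta\le p\le1/2$, and consider any member of the family.*

*(i) If $\alpha>1$, then $\phi''(p)\ge e^{-\lambda(H_\alpha(p)-H_\alpha(\eta))}\phi(\eta)$ and $\phi(0)\ge e^{\lambda H_\alpha(\eta)}\phi(\eta)$.*

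*(ii) If $\alpha\le1$, then $\phi''(p)\ge\eta\,\phi(\eta)$.*

*(iii) If $\alpha>1$, then $H_\alpha(\eta)/H_\alpha(p)\ge H_\infty(\eta)/H_\infty(p)$.*

**Theorem 4.3.** *Fix $0<\eta<\theta<1/2$ and $\xi>0$, and let $k$ be sufficiently large. Some member of the family has $S_g(k,\eta,\theta)\le k^{E+\xi}$. Conversely, there is a single $(k,\eta)$-instance on which, for every member, every greedy tree of error at most $\theta$ has size at least $k^{E-\xi}$.*

*Proof.* The first claim follows from Theorem 4.1. For the second, fix $\delta>0$ small enough that $\bar\theta=\theta+4\delta\le1/2$ and
$$E'=1+(1-\delta)\frac{H_\infty(\eta)}{H_\infty(\bar\theta)-H_\infty(\eta)}>E-\xi.$$
Let $d=\lceil\ln^2k\rceil$ and $m=\lfloor\delta k^{E'}/4\rfloor$. Draw auxiliary features $z\in\{\pm1\}^d$ uniformly. With probability $1-\delta$, the example is ordinary with posterior $\theta+2\delta+\frac\delta d\sum_jz_j$. Otherwise it belongs to one of $m$ pure groups, chosen uniformly.

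Call a cell *regular* if it is obtained by fixing some of the $z_j$ and excluding some of the groups. Every regular cell has fraction in $[\theta+\delta,\bar\theta]$. Consider a regular cell that still has a free $z_j$ and a group. We claim that one of these has gain greater than $\tau$.

First suppose that $\alpha\le1$, or that $\alpha>1$ and $\lambda(H_\alpha(\bar\theta)-H_\alpha(\eta))\le(1-\delta)\ln k$. By Lemma 4.2, $\phi''\ge k^{\delta-1}\phi(\eta)$ on $[\theta,\bar\theta]$. A free $z_j$ splits the cell evenly and shifts its fraction by at least $\delta/(2d)$. Its gain is at least $\delta^2k^{\delta-1}\phi(\eta)/(8d^2)$, which exceeds $\tau$ for large $k$, uniformly in $(\alpha,\beta)$.

Otherwise, Lemma 4.2(iii) gives $\lambda H_\alpha(\eta)\ge(E'-1)\ln k$. Then $\phi(0)\ge k^{E'-1}\phi(\eta)$ by Lemma 4.2(i). By Lemma 3.3(iii), cutting off a group has gain at least $\delta\phi(0)/m\ge4\phi(\eta)/k>\tau$. This proves the claim.

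By Lemma 3.3(ii), a greedy tree never splits such a cell by an $x_i$. Suppose its size is less than $m$. Then every ordinary example ends in a regular leaf, unless it reaches an internal node that fixes all of $z$. The latter event has probability at most $m2^{-d}\le\delta$. So the error is at least $(1-2\delta)(\theta+\delta)>\theta$. Finally, $m\ge k^{E-\xi}$ for large $k$. ∎

Since $E\to\infty$ as $\theta\downarrow\eta$, the clipped error of Corollary 3.4 can beat the entire family by an arbitrarily large power of $k$. However, that criterion is built for one noise level.

### 4.3 Unknown noise level

Suppose one criterion must serve datasets with different noise levels $\eta\le\bar\eta$, reaching accuracy $r(1-\eta)$ on each. Fix $r<1$ and $\bar\eta>0$ with $r(1-\bar\eta)>1/2$, and put
$$\theta(\eta)=1-r(1-\eta),\qquad S^*_g(k)=\sup_{0\le\eta\le\bar\eta}S_g(k,\eta,\theta(\eta)),\qquad N=\frac{\ln(1-\bar\eta)}{\ln r}.$$

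**Theorem 4.4.** *For fixed $\xi>0$, the member with $\beta=1$ and $\alpha=(1+\xi)\ln k/\ln(1/r)$ has $S_g^*(k)=O(k^{1+(1+\xi)N})$. Every permissible criterion, even one depending on $k$, has $S^*_g(k)\ge k^{\lceil N\rceil-o(1)}$.*

*Proof.* For the stated member, $\phi(p)=p^\alpha+(1-p)^\alpha-2^{1-\alpha}$. This is at most $(1-p)^\alpha$ on $[0,1/2]$. For large $k$ it is at least $(1-p)^\alpha/2$ on $[0,\bar\eta]$.

Choose a constant $\delta$ that is admissible in Theorem 3.1 for all $\eta\le\bar\eta$ and satisfies $(r+4\delta)^{1+\xi}\le r$. Then, uniformly in $\eta$,
$$R(\theta(\eta)-2\delta)\le2k(r+4\delta)^\alpha\le2,\qquad R(0)\le2k(1-\bar\eta)^{-\alpha}=2k^{1+(1+\xi)N}.$$
Theorem 3.1(c) gives the first claim.

For the second, let $j=\lceil N\rceil-1$. If $j=0$, use Theorem 3.1(b) and $R(0)\ge k$. Otherwise define $\eta_i$ by $1-\eta_i=(1-\bar\eta)^{i/j}$ for $0\le i\le j$. Since $j<N$, there is a constant $\delta>0$ with $\eta_{i+1}\ge\theta(\eta_i)+\delta$ for all $i<j$.

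We may assume $S_g^*(k)\le k^{j+1}$. Theorem 3.1(a) at noise level $\eta_i$ then forces $\phi(\eta_{i+1})/\phi(\eta_i)=O(\ln k/k)$. Multiplying these bounds gives $\phi(0)/\phi(\bar\eta)=\Omega((k/\ln k)^j)$. Theorem 3.1(b) at noise level $\bar\eta$ now gives $S_g^*(k)=\Omega(k(k/\ln k)^j)$. ∎

The exponents $1+N$ and $\lceil N\rceil$ differ by at most one. Their difference tends to zero as $N$ decreases to an integer.

## 5 Extension to learning from samples

We now run the learner on $n$ independent examples and measure its error on a fresh one. The underlying distribution may have infinite support.

**Theorem 5.1.** *Fix $\eta<\theta$ and $\xi>0$. For large $k$ there are $\alpha=\Theta(\log k)$ and $t=O(k^{E+\xi})$ with the following property. Let the labels follow a conjunction of $k$ literals with noise at most $\eta$, under any distribution. Given $O(kt\log(2|\mathcal F|))$ examples, Algorithm 1 with criterion $g_{\alpha,1}$ and budget $t$ has test error at most $\theta$ with probability at least $0.99$. If $\eta=0$, then $t=O(k)$, and $O(k\log(2|\mathcal F|))$ examples suffice.*

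*Proof.* Choose $\eta<\eta'<\theta'<\theta$ close to $\eta$ and $\theta$, and $\rho>1$ close to $1$. Let $\alpha=\rho\ln k/(H_\infty(\theta')-H_\infty(\eta'))$. As in Theorem 4.1, for the pair $(\eta',\theta')$ and a small constant $\delta$ we have $R(\theta'-2\delta)\to0$. The proof of Theorem 3.1(c) then uses Proposition 3.2 with $\kappa=k/\delta$, $\omega=\Omega(1)$ and $t^*=O(R(0))=O(k^{E+\xi})$. Set $t=\lfloor t^*\rfloor$.

Condition on the unlabeled sample. There are at most $(2|\mathcal F|+1)^{t+1}$ cells defined by at most $t+1$ literals. By Hoeffding's inequality and a union bound, with probability at least $0.995$, each such cell containing at least $n\omega/\kappa$ examples has at most an $\eta'$ share of flipped labels.

The proof of Lemma 2.1 uses the noise bound only on $v$ and $u$. So the sample satisfies the hypothesis of Proposition 3.2, and the training error is at most $\theta'$. There are at most $(|\mathcal F|+2)^{2t+1}$ labeled trees of size at most $t$. A second union bound shows that $O(t\log(2|\mathcal F|))$ examples keep all their test errors within $\theta-\theta'$ of their training errors, with probability at least $0.995$.

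If $\eta=0$, take $\eta'=0$. Then $R(0)=k$, and the first union bound is not needed. ∎

For the classical criteria, growing the full tree does not repair the failure. By the time the relevant features become attractive, the cells hold too few examples to find them. Call $g$ *strongly concave* if $g(p)+\sigma p^2/2$ is concave for some $\sigma>0$. All three classical criteria have this property.

**Theorem 5.2.** *Fix a strongly concave permissible $g$ and $\epsilon>0$. There is $c>0$ such that, for all large $k$, some distribution on at most $2k$ Boolean features, labeled without noise by a conjunction of $k$ of them, has the following property. If $n\le2^{ck/\ln k}$, then any greedy tree built on $n$ examples, with ties broken by a fixed order of the features, has expected test error at least $1/2-\epsilon$. Stopping, pruning and leaf labels may depend arbitrarily on the sample.*

*Proof.* Let $\delta=\epsilon/5$, and fix $C>60\phi(0)/(\sigma\delta)$. Put $\gamma^2=C\ln k/k$ and $d=\lfloor\delta^2/(8\gamma^2)\rfloor$. We treat all $n\le2^{d/4}$.

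Let $y$ be a fair bit. If $y=1$, let $x=\mathbf 1$. If $y=0$, set one uniformly random coordinate of $x$ to zero and the others to one. Given $y$, draw bits $z_1,\dots,z_d$ independently of each other and of $x$, each equal to $y$ with probability $\frac12+\gamma$.

The two conditional laws of $z$ have KL divergence at most $16d\gamma^2$. By Pinsker's inequality their total variation distance is at most $\delta$. Hence $q(z)=\Pr[y=1\mid z]$ satisfies $\mathbb E|q(z)-\frac12|\le\delta/2$, and every predictor using only $z$ has error at least $\frac12-\frac\delta2$.

A *subcube* is a set obtained by fixing some of the $z_j$. Call it *large* if it contains at least $\delta k$ training examples. Call it *balanced* if its population fraction of positive labels lies in $[\frac13,\frac23]$. There are $3^d=e^{o(k)}$ subcubes. With probability $1-o(1)$, the following three statements hold.

1. *Every large subcube has at least $d/2$ free coordinates.* A subcube with fewer has expected count at most $n(\frac12+\gamma)^{d/2}\le1$. It is therefore large with probability at most $1/\lceil\delta k\rceil!$.
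2. *Every large balanced subcube has empirical fraction in $[\frac14,\frac34]$.* By Hoeffding's inequality, each subcube violates this with probability $e^{-\Omega(k)}$.
3. *Every large balanced subcube has a free $z_j$ whose empirical means in the two classes differ by at least $\gamma$.* Fix a subcube, and condition on the labels and on its fixed coordinates. Suppose it is large and satisfies the conclusions of 1 and 2. The differences for the free coordinates are independent, with mean $2\gamma$ and variance at most $2/(\delta k)$. By Chebyshev's inequality, each is below $\gamma$ with probability at most $1/16$ for large $k$. All are below $\gamma$ with probability at most $4^{-d}$, and $3^d4^{-d}\to0$.

The coordinate in statement 3 has empirical covariance at least $3\gamma/16$ with the label. The fractions of its two parts thus have weighted variance at least $4(3\gamma/16)^2$. By strong concavity, its gain is at least $\sigma\gamma^2/15$.

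Let $T_z$ be the fully grown greedy tree that uses only the $z_j$, with the same tie-breaking. Let $(x^*,z^*,y^*)$ be a test example, and consider the at most $d+1$ subcubes on the path of $z^*$ in $T_z$.

Given the sample, their population fractions form a martingale of conditional expectations of $q(z^*)$. By Doob's inequality, they are all balanced except with probability at most $3\delta$.

This path is independent of the positions of the zeros in the training examples. In a large subcube on the path, with $m$ examples, the number with $x_i=0$ is therefore binomial with mean at most $m/k$. It exceeds $m\ln k/(\delta k)$ with probability at most $(e\delta/\ln k)^{\ln k}$. With probability $1-o(1)$, this happens for no $i$ and no large subcube on the path. When the empirical fraction is at most $3/4$, Lemma 3.3(i) then bounds the gain of every $x_i$ by
$$\frac{4\phi(0)\ln k}{\delta k}<\frac{\sigma\gamma^2}{15}.$$

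Assume all these events, and follow the point $(\mathbf 1,z^*)$ down the learned tree $T$. While the current cell is large, $T$ either stops or makes the same split as $T_z$. Afterwards fewer than $\delta k$ splits remain, since each removes at least one training example. So this path tests fewer than $\delta k$ of the $x_i$.

The position of the zero in $x^*$, if there is one, is uniform and independent of this path. Hence $\Pr[T(x^*,z^*)\ne T(\mathbf 1,z^*)]\le4\delta+o(1)$. The predictor $T(\mathbf 1,\cdot)$ uses only $z$, so the expected error of $T$ is at least $\frac12-\frac\delta2-4\delta-o(1)\ge\frac12-\epsilon$. ∎

The distribution depends on $g$ only through the constant $C$, so one distribution defeats all three classical criteria. By Theorem 5.1, a tuned criterion learns that distribution from $O(k\log k)$ examples.

## 6 Conclusion

On data explained by one short rule, the choice of splitting criterion decides whether top-down learning builds a tree of exponential or polynomial size. Within the $(\alpha,\beta)$-Tsallis family, we located the transition and found the best achievable exponent. We also showed that the family is close to optimal among all concave criteria when the noise level is unknown.

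Several questions remain. We have not determined the behavior inside the critical window $\rho=1$, or closed the gap in Theorem 4.4. Our target error is above the noise bound $\eta$, which may exceed the Bayes error. Multiclass labels and normalized scores such as the gain ratio are also outside our analysis.

## Appendix A. Additional proofs from Section 4

*Proof of Lemma 4.2.* Write $Q(p)=p^\alpha+(1-p)^\alpha$. The claims do not change when $\phi$ is multiplied by a positive constant.

(i) Let $\Phi=Q^\beta=e^{-\lambda H_\alpha}$, so that $\phi=\Phi-2^{-\lambda}$. Since $Q''\ge\alpha(\alpha-1)Q$ and $\beta\ge1$,
$$\phi''\ge\beta Q^{\beta-1}Q''\ge\lambda\Phi.$$
Since $\Phi(\eta)\le1$,
$$\phi(\eta)\le\Phi(\eta)(1-2^{-\lambda})=\Phi(\eta)\phi(0)\le\lambda\Phi(\eta).$$
Both claims follow.

(ii) For the Shannon entropy, $\phi''\ge4$ and $\phi\le\ln2$. Otherwise $\alpha<1$ and $\alpha\beta\le1$, and we may take $g=Q^\beta-1$. Let $U=Q^{1/\alpha}$. Differentiating twice gives
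$$-U''=(1-\alpha)\,U\,\frac{(p(1-p))^{\alpha-2}}{Q^2}\ge(1-\alpha)U,$$
where we used $(p(1-p))^{\alpha-2}\ge4\ge Q^2$. As $g=U^{\alpha\beta}-1$ with $\alpha\beta\le1$,
$$\phi''(p)\ge\alpha\beta U^{\alpha\beta-1}(-U'')\ge\alpha\beta(1-\alpha)Q(p)^\beta.$$
On the other hand, concavity of $g$ and $Q\ge1$ give
$$\phi(\eta)\le g'(\eta)\le\alpha\beta\,Q(\eta)^\beta(\eta^{\alpha-1}-1)\le\alpha\beta(1-\alpha)Q(\eta)^\beta/\eta.$$
The last step is Bernoulli's inequality. Since $Q(p)\ge Q(\eta)$, the claim follows.

(iii) Put $s=p/(1-p)\in(0,1]$. Then $H_\infty(p)=\ln(1+s)$ and
$$(\alpha-1)\frac{H_\alpha(p)}{H_\infty(p)}=\alpha-\frac{\ln(1+s^\alpha)}{\ln(1+s)}.$$
The numerator and denominator of the last fraction vanish at $s=0$. The ratio of their derivatives is $\alpha\big(1-\frac{1-s^{\alpha-1}}{1+s^\alpha}\big)$, which increases on $(0,1]$. By the monotone form of l'Hôpital's rule, the fraction increases as well. So $H_\alpha/H_\infty$ is nonincreasing on $(0,1/2]$, which is the claim. ∎
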